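# Asymptotic normality of smoothing parameter estimators for penalized splines: a simpler proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing parameter of a penalized spline is usually chosen by restricted maximum likelihood or by Mallows' $C_p$. Theorem 3 of Krivobokova (2013) gives limit laws for both estimators when the regression function is a fixed element of the Sobolev space $W^q[0,1]$. Here one self-contained argument treats both. The setting is a regular design, $k\asymp n^\nu$ equidistant knots with $1/(2q)<\nu<1$, i.i.d. errors with four moments, and a regression function that is not a polynomial of degree below $q$. The likelihood part of the theorem is proved as stated, apart from a misprint in the design constant. The $C_p$ part is false in this generality. It is shown to hold if and only if the squared bias varies regularly with index 2, and the correct variance is obtained for every other index.

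*Keywords:* Mallows' $C_p$; Oracle parameters; Regular variation; Restricted maximum likelihood.

## 1 Introduction

The comparison of likelihood based and risk based smoothing parameters for splines goes back to Wahba (1985), and Li (1986) proved that risk based selection is asymptotically optimal. Limit laws for the selected parameter were obtained by Härdle et al. (1988) for kernel estimators. For smoothing splines they were studied by Speckman and Sun (2001), partly under natural boundary conditions. Krivobokova (2013), cited below as K13, stated such laws for penalized splines and an arbitrary $f\in W^q[0,1]$. Serra and Krivobokova (2017) use these laws and refer to K13 for their proof.

This article concerns the main result of K13, its Theorem 3. The original proof rests on a hypergeometric trace formula, two lemmas on Demmler–Reinsch coefficients and separate expansions for each criterion, several of them in a supplement. The proof below replaces these by two observations. First, each criterion is uniformly close to the sum of an increasing and a decreasing function of $\lambda$. Second, the quadratic forms and traces involved dominate all their derivatives in $\log\lambda$, so that their first order asymptotics may be differentiated. This yields consistency, the Taylor remainder and the constants for both estimators at once. The argument applies to global minimizers and does not treat uncorrelated coefficients as independent.

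The $C_p$ half of the theorem cannot be proved as printed: it fails for $q=1$ and $f(x)=x$. It is proved here for exactly those functions for which it is true.

Several tools are borrowed. The uniform comparison of a criterion with the risk is in the spirit of Li (1986). Kou (2003, 2004) evaluates traces by beta integrals and places both criteria in one family. The eigenvalue count uses Weyl–Courant bracketing (Courant and Hilbert, 1953), and differentiating asymptotic relations is a familiar device in regular variation (Bingham et al., 1987). Lemma 2 is a central limit theorem of known type (de Jong, 1987), proved by Lindeberg replacement as in Rotar' (1979) and Mossel et al. (2010). The effect of the boundary on spline bias is due to Rice and Rosenblatt (1983).

Section 2 fixes the model, Section 3 states the results and Section 4 gives examples. Section 5 concludes, and the proofs are in the Appendix.

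## 2 Penalized splines

Consider
$$Y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with i.i.d. errors satisfying $\mathrm E\epsilon_i=0$, $\mathrm E\epsilon_i^2=\sigma^2>0$ and $\mathrm E\epsilon_i^4<\infty$. The estimator $\widehat f$ minimizes
$$\frac1n\sum_{i=1}^n\{Y_i-s(x_i)\}^2+\lambda\int_0^1\{s^{(q)}(x)\}^2dx \tag{2}$$
over the splines $s$ of degree $2q-1$ with $k$ inner knots. The vector of fitted values is $S_\lambda Y$, and $\mathbf f=(f(x_1),\dots,f(x_n))^t$. The assumptions are as follows.

**(A1)** $x_i=Q\{(2i-1)/(2n)\}$, where $Q$ maps $[0,1]$ onto itself and has a continuous positive derivative. The design density is $\rho=(Q^{-1})'$.

**(A2)** The knots are equidistant and $k\asymp n^\nu$ with $\nu\in(1/(2q),1)$.

**(A3)** $f$ is not a polynomial of degree below $q$.

**(A4)** $f\in W^q[0,1]$, that is, $f^{(q-1)}$ is absolutely continuous and $g=f^{(q)}\in L_2[0,1]$.

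K13 takes its design condition from Speckman (1985), but prints only $\sup Q'>0$, which imposes no regularity. Condition (A1) is the reading adopted here. The third assumption of K13 is $\lambda\to0$, $n\lambda\to\infty$, and this will be proved for both oracle parameters. The polynomials in (A3) must be excluded, because their risk decreases strictly in $\lambda$ and has no minimizer.

Put
$$\alpha=\frac1{2q},\qquad c(\rho)=\pi\Big/\int_0^1\rho(x)^\alpha dx .$$
In K13 this quotient is misprinted as a product. Both equal $\pi$ for an equidistant design.

## 3 Smoothing parameter estimation

### 3.1 Two smoothing parameter selectors

The estimators $\widehat\lambda_r$ and $\widehat\lambda_f$ are minimizers over all $\lambda>0$ of, respectively,
$$-2l_p(\lambda)=(n-q)\log Y^t(I-S_\lambda)Y-\log|I-S_\lambda|_+,$$
$$C_p(\lambda)=n^{-1}Y^t(I-S_\lambda)^2Y\{1+2\operatorname{tr}(S_\lambda)/n\}.$$
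Here $|\cdot|_+$ is the product of the nonzero eigenvalues, and $l_p$ is the profile restricted log-likelihood up to an additive constant. Both minima will be seen to be attained with probability tending to one.

### 3.2 Oracle smoothing parameters

As in K13, $\lambda_f$ minimizes $n^{-1}\mathrm E\|S_\lambda Y-\mathbf f\|^2$ and $\lambda_{r|f}$ minimizes $\mathrm E\{-l_p(\lambda)\}$. The second definition presupposes that the expectation is finite. If there are several minimizers, any one may be taken.

The risk depends on $f$ through the bias, which has a continuous counterpart. Let $J$ be $q$-fold integration from $0$, and let $P$ be the orthogonal projection in $L_2(\rho)$ onto the polynomials of degree below $q$. The operator $T=(I-P)J:L_2[0,1]\to L_2(\rho)$ is compact and injective. Denote its singular values by $\mu_1\ge\mu_2\ge\cdots$ and its left singular functions by $\psi_i$. With $\theta_i=\langle f,\psi_i\rangle_\rho$, define
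$$\beta_l(\lambda)=\sum_i\theta_i^2\Big(\frac{\lambda}{\lambda+\mu_i^2}\Big)^l,\qquad l\ge1. \tag{3}$$
Then $\beta_2(\lambda)=\|f-f_\lambda\|_\rho^2$, where $f_\lambda$ minimizes $\|f-h\|_\rho^2+\lambda\|h^{(q)}\|^2$ over $h\in W^q[0,1]$.

Since $\sum\theta_i^2/\mu_i^2=\|g\|^2\in(0,\infty)$, dominated convergence gives
$$\beta_1(\lambda)\sim\lambda\|g\|^2,\qquad \mathrm{const}\,\lambda^2\le\beta_2(\lambda)=o(\lambda),\qquad\lambda\to0. \tag{4}$$
The function $f$ is said to have *bias order* $m$ if $\beta_2(\tau\lambda)/\beta_2(\lambda)\to\tau^m$ as $\lambda\to0$, for every $\tau>0$. By (4), only $m\in[1,2]$ can occur.

### 3.3 Properties of smoothing parameter estimators

Write $\operatorname{sinc}(x)=\sin(x)/x$.

**Theorem 1** *Let model (1) and (A1)–(A4) hold, and let $n\to\infty$.*

*(i) It holds that $\widehat\lambda_r/\lambda_{r|f}\xrightarrow{\mathcal P}1$ and*
$$\lambda_{r|f}^{-1/(4q)}\Big(\frac{\widehat\lambda_r}{\lambda_{r|f}}-1\Big)\xrightarrow{\mathcal D}\mathcal N\big(0,2c(\rho)C_1(q)\big),\qquad C_1(q)=\operatorname{sinc}(\pi\alpha)\frac{q}{12q^2-3}.$$

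*(ii) If $f$ has bias order $m$, then $\widehat\lambda_f/\lambda_f\xrightarrow{\mathcal P}1$ and*
$$\lambda_f^{-1/(4q)}\Big(\frac{\widehat\lambda_f}{\lambda_f}-1\Big)\xrightarrow{\mathcal D}\mathcal N\big(0,2c(\rho)C_2(q,m)\big),$$
*where*
$$C_2(q,m)=\operatorname{sinc}(\pi\alpha)\,\frac{(1+\alpha)(2+\alpha)(3+\alpha)+2(m+1)(2-m)(3-m)}{30\,\alpha(1-\alpha)(m+\alpha)^2}.$$

For $m=2$ this is the constant of K13,
$$C_2(q,2)=C_2(q)=\operatorname{sinc}(\pi\alpha)\frac{q(12q^2+8q+1)}{15(8q^2-2q-1)},$$
and for $m<2$ it is strictly larger. The next result shows that Theorem 1 covers every function for which the printed limit law is true.

**Theorem 2** *Let model (1) and (A1)–(A4) hold. If $\lambda_f^{-1/(4q)}(\widehat\lambda_f/\lambda_f-1)\xrightarrow{\mathcal D}\mathcal N(0,2c(\rho)C_2(q))$, then $f$ has bias order 2.*

## 4 Examples

*Natural boundary conditions.* Let $f\in W^{2q}[0,1]$ satisfy (A3), and let $f^{(q)},\dots,f^{(2q-1)}$ vanish at both endpoints. Integration by parts gives $\langle(-1)^qf^{(2q)}/\rho,\psi_i\rangle_\rho=\theta_i/\mu_i^2$. By Bessel's inequality $\sum\theta_i^2/\mu_i^4<\infty$, so $\beta_2\sim\mathrm{const}\,\lambda^2$. Both limit laws of K13 therefore hold.

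*A counterexample.* Let $q=1$, $\rho=1$ and $f(x)=x$. Then $\psi_i(x)=\sqrt2\cos(\pi ix)$ and $\mu_i=1/(\pi i)$. Further, $\theta_i^2=8/(\pi i)^4$ for odd $i$ and $\theta_i=0$ for even $i$. Hence
$$\beta_2(\lambda)=8\lambda^2\sum_{i\text{ odd}}(1+\lambda\pi^2i^2)^{-2}\sim\lambda^{3/2}.$$
By Theorem 1 the limit variance for $\widehat\lambda_f$ is $9/4$, whereas K13 gives $28/25$.

*Arbitrary $q$.* For $1<m<2$, take $f=\sum_i i^{-qm-1/2}\psi_i$. Since $\mu_i\sim\{c(\rho)i\}^{-q}$, as shown in the proof of Lemma 1, this function lies in $W^q[0,1]$ and $\beta_2\sim\mathrm{const}\,\lambda^m$. The printed law thus fails for every $q$.

The error in K13 lies in its relations (13) and (14). Their proof subtracts two asymptotically equal quantities and retains a relative error $o(1)$ for the difference.

## 5 Conclusion

Under (A1)–(A4), the limit law of the likelihood estimator holds for every regression function. The variance of the $C_p$ estimator depends on the bias order, and the constant in K13 is its smallest value. For functions without a bias order, only risk consistency, relation (14) below, is proved for $\widehat\lambda_f$; convergence of $\widehat\lambda_f/\lambda_f$ is not claimed. The companion result of K13 for a random regression function is not treated.

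## Appendix. Technical details

### A.1 Preliminaries

Below, $c$ and $C$ are positive constants independent of $n$ and $\lambda$, and $\partial=\lambda\,d/d\lambda$. Put $U=I-S_\lambda$, and let $S$ be $S_\lambda$ minus the projection onto the polynomials of degree below $q$. The nonzero eigenvalues of $S$ have the form $\mu^2/(\mu^2+\lambda)$, with $\mu$ and the eigenvectors free of $\lambda$; see the proof of Lemma 1. Hence $\partial U=-\partial S=SU$.

Every derivative of $S^aU^l$ is therefore $S^aU^l$ times a polynomial in $S$ and $U$. For any vector $y$, this gives
$$|\partial^rF|\le C_rF\qquad\text{for }F=y^tS^aU^ly\ \text{ and }\ F=\operatorname{tr}(S^aU^l). \tag{5}$$
In particular, $F$ changes by a bounded factor when $\lambda$ does. With $b_l=\mathbf f^tU^l\mathbf f$, one also has
$$\partial b_l=l\,\mathbf f^tSU^l\mathbf f=l(b_l-b_{l+1}). \tag{6}$$
Finally, for a vector $y$ and a symmetric matrix $M$, the fourth moment assumption gives
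$$\operatorname{var}(y^t\epsilon+\epsilon^tM\epsilon)\le C(\|y\|^2+\operatorname{tr}M^2). \tag{7}$$

**Lemma 1** *Let (A1), (A2) and (A4) hold, and let $n\to\infty$.*

*(a) Let $\phi$ be continuous on $[0,1)$ with $0\le\phi(s)\le-C\log(1-s)$. If $\lambda\to0$ and $\lambda\ge1/n$, then*
$$\lambda^\alpha\operatorname{tr}\phi(S)\to c(\rho)^{-1}\int_0^\infty\phi\{1/(1+x^{2q})\}\,dx.$$

*(b) For each $l\ge 1$, $\sqrt{b_l}=\sqrt{n\beta_l}+o(1)$ uniformly in $\lambda>0$.*

*(c) $\max_iS_{ii}\le C/(n\lambda)$ and $\|S_\lambda-S_{0+}\|\le Cn^{2q}\lambda$.*

**Proof of Lemma 1**

Identify $\mathbb R^n$ with the step functions on the intervals $[Q\{(i-1)/n\},Q(i/n))$. These intervals have $\rho$-measure $1/n$ and length $O(1/n)$. If $h_n$ is the step function with values $h(x_i)$, the Cauchy–Schwarz inequality gives
$$\|h_n-h\|_\rho\le Cn^{-1}\|h'\|. \tag{8}$$
The projection $P_n$ onto the discretized polynomials thus satisfies $\|P_n-P\|=O(1/n)$. So $\widetilde T_nu=(I-P_n)(Ju)_n$ satisfies $\|\widetilde T_n-T\|=O(1/n)$.

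Let $\Pi_l$ be the $L_2$ projection onto the splines of degree $q-1$ with $l\le n$ equidistant inner knots. The function $h=J(I-\Pi_l)u$ vanishes at each knot $t$, because $(t-\cdot)_+^{q-1}$ is such a spline. By Rolle's theorem, each $h^{(r)}$ with $r<q$ vanishes at $0$ and somewhere in every subinterval of length $q/(l+1)$. Poincaré's inequality yields $\|h^{(r)}\|\le Cl^{r-q}\|u\|$. Together with (8),
$$\|\widetilde T_n(I-\Pi_l)\|\le Cl^{-q}. \tag{9}$$

Put $T_n=\widetilde T_n\Pi_k$. Once the polynomial part is removed, (2) is ridge regression with the operator $T_n$, so $S=T_nT_n^*(T_nT_n^*+\lambda)^{-1}$. By (9) and (A2),
$$\|T_n-T\|=O(k^{-q}+n^{-1})=o(n^{-1/2}). \tag{10}$$

(a) First recall Weyl's law. Up to $O(1)$, the number of $\mu_i^2>\lambda$ is the largest dimension of a subspace of $W^q$ on which $\|h\|_\rho^2>\lambda\|h^{(q)}\|^2$ for $h\neq0$. This dimension is monotone in $\rho$, and changes by $O(1)$ if finitely many linear conditions are imposed or dropped.

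If $\rho$ is a step function, drop the matching conditions and make $h$ periodic on each piece. Fourier series then give the count $\pi^{-1}\lambda^{-\alpha}\int\rho^\alpha+O(1)$. Enclosing a continuous $\rho$ between step functions proves $\mu_i\sim\{c(\rho)i\}^{-q}$.

Now let $\mu_{n,i}$ be the singular values of $T_n$. Since $\Pi_l$ has rank $l+q$, (9) gives $\mu_{n,i}\le Ci^{-q}$. By (10), $|\mu_{n,i}-\mu_i|=o(\sqrt\lambda)$. The eigenvalue of $S$ with index $\lceil x\lambda^{-\alpha}\rceil$ therefore tends to $1/[1+\{c(\rho)x\}^{2q}]$. Write $\lambda^\alpha\operatorname{tr}\phi(S)$ as an integral over $x$ and apply dominated convergence, with majorant $C\log(1+Cx^{-2q})$.

(b) Put
$$H=\begin{pmatrix}0&T\\T^*&0\end{pmatrix},\qquad M=(I+\mathrm iH/\sqrt\lambda)^{-1},$$
and define $H_n,M_n$ likewise from $T_n$. Then $\sqrt{\beta_l}=\|M^lH(0,g)\|$. By (9), $\sqrt{b_l/n}=\|M_n^lH_n(0,g)\|+O(k^{-q})$.

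Both $M$ and $M_n$ are contractions, and the resolvent identity gives $\|M_n-M\|\le\|T_n-T\|/\sqrt\lambda$. Since $M^lH=-\mathrm i\sqrt\lambda(M^{l-1}-M^l)$, it follows that $\|M_n^lH_n-M^lH\|\le2l\|T_n-T\|$. Now use (10).

(c) One has $S\le T_nT_n^*/\lambda$. The diagonal entries of $T_nT_n^*$ are $n^{-1}\sup_{\|u\|\le1}(T_nu)(x_i)^2\le C/n$, because $J\Pi_ku$ and its least squares polynomial are uniformly bounded.

For a spline $s$ as in (2), Markov's inequality on each knot interval gives $\|s^{(r)}\|\le Ck^r\|s\|$ for $r\le q$. By (8) and $k=o(n)$, $\|s_n\|_\rho\ge c\|s\|\ge ck^{-q}\|s^{(q)}\|$. All nonzero $\mu_{n,i}$ are therefore at least $ck^{-q}$, which proves the second bound. □

**Lemma 2** *Let $0\le A\le I$ be symmetric $n\times n$ matrices with $\max_iA_{ii}\to0$, and put $V=2\sigma^4\operatorname{tr}A^2+4\sigma^2\mathbf f^tA^2\mathbf f$. If $V\to\infty$ and $\mathrm E(Y^tAY)=O(V)$, then $\{Y^tAY-\mathrm E(Y^tAY)\}/\sqrt V\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

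**Proof of Lemma 2**

For Gaussian errors, the cumulant of order $r\ge2$ is
$$2^{r-1}(r-1)!\,\{\sigma^{2r}\operatorname{tr}A^r+r\sigma^{2r-2}\mathbf f^tA^r\mathbf f\}=O(V),$$
and the claim follows by the method of moments.

In general, the diagonal part $\sum A_{ii}(\epsilon_i^2-\sigma^2)$ has variance at most $C\max_iA_{ii}\operatorname{tr}A=o(V)$. The remainder $W$ of the centred form is affine in each $\epsilon_i$, with slope $Z_i=2(A\mathbf f)_i+2\sum_{l\ne i}A_{il}\epsilon_l$. One has $\sum_i\mathrm EZ_i^2=O(V)$, and by the Cauchy–Schwarz inequality
$$\mathrm EZ_i^2\le4A_{ii}(\mathbf f^tA\mathbf f+\sigma^2)=o(V)$$
uniformly in $i$.

Replace the errors one at a time by Gaussian ones with the same variance. At every stage $\mathrm EZ_i^4\le C(\mathrm EZ_i^2)^2$. By Taylor's formula, the characteristic function of $W/\sqrt V$ at a fixed point changes in total by at most $CV^{-3/2}\sum_i(\mathrm EZ_i^2)^{3/2}\to0$. □

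### A.2 Proofs

**Proof of Theorem 1**

Let $j=1$ for the likelihood and $j=2$ for $C_p$. The estimator $\widehat\lambda$ minimizes
$$K=(n-q)\log R+D,\qquad R=Y^tU^jY,$$
where $D=-\operatorname{tr}\log(I-S)$ for $j=1$ and $D=(n-q)\log\{1+2\operatorname{tr}(S_\lambda)/n\}$ for $j=2$. Its deterministic counterpart is
$$L=L_j=b+w,\qquad b=b_j,\qquad w=\sigma^2\operatorname{tr}\phi_j(S),$$
with $\phi_1(s)=-\log(1-s)-s$ and $\phi_2(s)=s^2$. Here $b$ increases and $w$ decreases, with $\partial w=-j\sigma^2\operatorname{tr}(S^2U^{j-1})$. The bound (5) therefore holds for $w$ as well. Note that $L_2\le2L_1$.

Let $\lambda_0$ minimize $L$, and put $N=\lambda_0^{-\alpha}$. For $j=2$ one may take $\lambda_0=\lambda_f$, since $L_2+q\sigma^2$ is $n$ times the risk.

Put $\bar\lambda=n^{-1/4}$. By Lemma 1 and (4),
$$w\asymp\lambda^{-\alpha}\text{ on }[1/n,\bar\lambda],\qquad b\le C(n\lambda+1),\qquad b(\bar\lambda)\ge c\sqrt n.$$
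Thus $L(n^{-2q/(2q+1)})=O(n^{1/(2q+1)})$, which is of smaller order than both $w(1/n)$ and $b(\bar\lambda)$. So $\lambda_0\in(1/n,\bar\lambda)$ and
$$n^{\alpha/4}\le N\le CL(\lambda_0)=O(n^{1/(2q+1)}). \tag{11}$$
In particular $\lambda_0\to0$ and $n\lambda_0\to\infty$. Stationarity gives
$$\partial b=-\partial w=j\sigma^2\operatorname{tr}(S^2U^{j-1})\asymp N\qquad\text{at }\lambda_0. \tag{12}$$

*Step 1: the criterion is uniformly close to $L$.* With $v=\operatorname{tr}(I-U^j)$, write $R=\epsilon^t\epsilon+z$, where
$$z=b-\sigma^2v+X,\qquad X=2\mathbf f^tU^j\epsilon-\epsilon^t(I-U^j)\epsilon+\sigma^2v.$$
By (7), $\mathrm EX^2+\mathrm E(\partial X)^2\le CL_2$. Apply the elementary inequality
$$\sup Z^2\le\int\{2Z^2+(\partial Z)^2\}\,d\log\lambda$$
to $Z=X/\sqrt{L_2}$ on $[n^{-2q-1},\bar\lambda]$. In view of (5), this gives $\sup X^2/L_2=O_p(\log n)$. Below $n^{-2q-1}$, both $X$ and $L_2$ vary by $O_p(1)$ only, by Lemma 1(c). Since $cn^{\alpha/4}\le L_2\le Cn$, it follows that $X=o_p(L)$ and $X=o_p(n)$, uniformly on $(0,\bar\lambda]$.

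On this range $b$ and $v$ are $o(n)$. As $S_\lambda$ has rank $k+2q$, also $v^2\le4(k+2q)\operatorname{tr}(S_\lambda^2)=o(nL)$. Hence $z=o_p(n)$ and $z^2=o_p(nL)$. Moreover,
$$\epsilon^t\epsilon=n\sigma^2+O_p(\sqrt n),\qquad \sigma^2D=\sigma^2v+w+O(1+v^2/n).$$
Expanding the logarithm gives, uniformly on $(0,\bar\lambda]$,
$$\sigma^2\{K-(n-q)\log\epsilon^t\epsilon\}=z+\sigma^2D+o_p(L)=L\{1+o_p(1)\}.$$

Beyond $\bar\lambda$, use that $R$ increases and $D\ge0$:
$$K(\lambda)\ge K(\bar\lambda)-D(\bar\lambda)\quad(\lambda\ge\bar\lambda),\qquad D(\bar\lambda)=O(n^{1/8}). \tag{13}$$
With probability tending to one, the minimum of $K$ is therefore attained, and only within $(1/n,\bar\lambda)$. Furthermore
$$L(\widehat\lambda)/L(\lambda_0)\xrightarrow{\mathcal P}1. \tag{14}$$
By (11), the terms $b$, $v$ and $X$ are $O_p(n^{1/3})$ at $\widehat\lambda$. Hence $R(\widehat\lambda)=n\sigma^2+O_p(\sqrt n)$.

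*Step 2: consistency.* For $j=1$ put $m=1$. By (4) or by hypothesis, $\beta_j$ varies regularly with index $m$. By (5) and (12), $b(\lambda_0)\to\infty$. Lemma 1 thus gives, for each $\tau>0$,
$$b(\tau\lambda_0)/b(\lambda_0)\to\tau^m,\qquad w(\tau\lambda_0)/w(\lambda_0)\to\tau^{-\alpha}.$$
By (5), all derivatives of these ratios are locally bounded, uniformly in $n$. By the Arzelà–Ascoli theorem, the convergence is locally uniform and extends to all derivatives:
$$\partial^rb/b\to m^r,\qquad\partial^rw/w\to(-\alpha)^r\qquad\text{at }\lambda_0. \tag{15}$$
Now (12) gives $mb\sim\alpha w$ at $\lambda_0$. Consequently $\partial^2L\sim(m+\alpha)\,\partial b$ there, and, locally uniformly,
$$\frac{L(\tau\lambda_0)}{L(\lambda_0)}\to\frac{\alpha\tau^m+m\tau^{-\alpha}}{m+\alpha}.$$
The limit exceeds one unless $\tau=1$. For a large fixed $\tau$, monotonicity gives $L\ge\min\{b(\tau\lambda_0),w(\lambda_0/\tau)\}\ge2L(\lambda_0)$ outside $[\lambda_0/\tau,\tau\lambda_0]$. So (14) implies $\widehat\lambda/\lambda_0\xrightarrow{\mathcal P}1$.

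*Step 3: normality.* Put $A=SU^j$, $B=SU^{j-1}$ and
$$\Psi=Y^tAY-\sigma^2\operatorname{tr}B,\qquad\text{so that}\qquad\mathrm E\Psi=\partial L/j.$$
The equation $\partial K=0$ reads $Y^tAY=(R/n_j)\operatorname{tr}B$, with $n_1=n-q$ and $n_2=n+2\operatorname{tr}S_\lambda$. By Step 1, $\Psi(\widehat\lambda)=O_p(N/\sqrt n)=o_p(1)$.

At $\lambda_0$ one has $\mathrm E(Y^tAY)=\sigma^2\operatorname{tr}B\asymp N$, so (7) gives $\operatorname{var}(\partial\Psi)=O(N)$. By (5), $\partial^2\Psi=O_p(N)$ uniformly on $[\lambda_0/2,2\lambda_0]$. Taylor's formula and consistency yield
$$\{\partial^2L(\lambda_0)/j+o_p(N)\}\log(\widehat\lambda/\lambda_0)=-\Psi(\lambda_0)+o_p(1). \tag{16}$$
Lemma 2 applies at $\lambda_0$, since $V\asymp N$ and $A_{ii}\le S_{ii}\le C/(n\lambda_0)$. Hence $\Psi(\lambda_0)/\sqrt V\xrightarrow{\mathcal D}\mathcal N(0,1)$.

It remains to read off the constants. Lemma 1(a) and the beta integral give $\operatorname{tr}(S^2U^l)\sim\kappa_lN/c(\rho)$, where
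$$\kappa_l=\frac{\alpha\,\Gamma(l+\alpha)\Gamma(2-\alpha)}{(l+1)!}=\frac{(1-\alpha)\prod_{i=0}^{l-1}(\alpha+i)}{(l+1)!\,\operatorname{sinc}(\pi\alpha)}.$$
By (6) and (15), $b_l/b\to\prod_{i=j}^{l-1}(1-m/i)$ for $l>j$. Therefore
$$\frac{\mathbf f^tA^2\mathbf f}{\mathbf f^tA\mathbf f}=\frac{b_{2j}-2b_{2j+1}+b_{2j+2}}{\partial b/j}\to\gamma,$$
with $\gamma=0$ for $j=1$ and $\gamma=(m+1)(2-m)(3-m)/60$ for $j=2$. With (12),
$$V\sim2\sigma^4(\kappa_{2j}+2\gamma\kappa_{j-1})N/c(\rho),\qquad \partial^2L/j\sim(m+\alpha)\sigma^2\kappa_{j-1}N/c(\rho).$$
Thus (16) gives
$$\sqrt N\Big(\frac{\widehat\lambda}{\lambda_0}-1\Big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\;2c(\rho)\,\frac{\kappa_{2j}+2\gamma\kappa_{j-1}}{(m+\alpha)^2\kappa_{j-1}^2}\Big).$$
The fraction in the variance equals $C_1(q)$ for $j=1$ and $C_2(q,m)$ for $j=2$. This proves (ii), and proves (i) with $\lambda_0$ in place of $\lambda_{r|f}$.

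*Step 4: the likelihood oracle.* Let $j=1$, $\xi=Y^tAY\in[0,R]$ and $\Delta=R/\{\sigma^2(n-q)\}-1$. Then
$$\sigma^2\partial K=\Psi-\xi\Delta+\Delta^2\frac{\xi}{1+\Delta},\qquad0\le\frac{\xi}{1+\Delta}\le n\sigma^2.$$
Both $\mathrm E\xi$ and $n|\mathrm E\Delta|$ are $O(b+\operatorname{tr}S)$. By (7), $\operatorname{var}\xi=O(n)$ and $\operatorname{var}\Delta=O(1/n)$. As $\partial K$ is bounded for each $n$, it may be interchanged with the expectation, and
$$\sigma^2\partial\,\mathrm EK=\partial L+O\{1+(b+\operatorname{tr}S)^2/n\}. \tag{17}$$

On $(0,\bar\lambda]$ the remainder is $o(b+\operatorname{tr}S^2)$, as in Step 1. So (17) is negative for $\lambda\le1/n$, where $b=O(1)$. On $[1/n,\bar\lambda]$, Lemma 1, (4) and (6) show that both (17) and $\partial L$ equal
$$n\lambda\|g\|^2\{1+o(1)\}-\sigma^2\kappa_0\,c(\rho)^{-1}\lambda^{-\alpha}\{1+o(1)\}.$$
In particular, $\mathrm EK(\bar\lambda)-\mathrm EK(\bar\lambda/2)\asymp n^{3/4}$, and (13) excludes a minimum at or beyond $\bar\lambda$.

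Hence $\lambda_{r|f}$ is a zero of (17) in $(1/n,\bar\lambda)$, and $\lambda_{r|f}\sim\lambda_0$. Now (17) gives $\partial L(\lambda_{r|f})=O(1)$, while $\partial^2L\asymp N$ between the two points. So $\lambda_{r|f}/\lambda_0=1+O(1/N)$, which completes (i). □

**Proof of Theorem 2**

Let $j=2$ and write $\lambda_n$ for $\lambda_f$. The hypothesis implies consistency. Hence (16), the normality of $\Psi(\lambda_n)$ and the part of (15) concerning $w$ remain valid.

Put $\delta_n=(b_3-b_4)/(b_2-b_3)\in[0,1]$, evaluated at $\lambda_n$. By (6), $\partial^2b=(2-3\delta_n)\,\partial b$. Since $\lambda_n$ is a minimizer,
$$0\le\partial^2L(\lambda_n)=\{2+\alpha-3\delta_n+o(1)\}\,\partial b(\lambda_n).$$
Take a subsequence along which $\delta_n\to\delta^*$ and $V/N$ converges. Compare the limit variances in (16), using $V\ge2\sigma^4\operatorname{tr}(S^2U^4)$ and $C_2(q)=\kappa_4/\{(2+\alpha)\kappa_1\}^2$. This gives $(2+\alpha-3\delta^*)^2\ge(2+\alpha)^2$, so $\delta^*=0$. Thus $\delta_n\to0$.

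Next this is transferred to the $\beta_l$, which obey the same differentiation rules as the $b_l$. By Lemma 1(b) and (11), $b_l-n\beta_l=o(n^{1/(4q+2)})$ at $\lambda_n$ for $l\ge2$. By (3), $\partial\beta_2\ge c\lambda^2$ for $\lambda\le1$. So (12) gives $nN^{-4q}\le CN+o(n^{1/(4q+2)})$, which forces $N\ge cn^{1/(4q+1)}$. The errors $b_l-n\beta_l$ are therefore $o(N)$.

Define $\delta=(\beta_3-\beta_4)/(\beta_2-\beta_3)$. Then $\delta(\lambda_n)\to0$ and $n\,\partial\beta_2(\lambda_n)\asymp N$. As in (5), $\partial\log\delta$ is bounded, so $\delta(\tau\lambda_n)\to0$ locally uniformly in $\tau$. Integrating $\partial\log\partial\beta_2=2-3\delta$ gives, for fixed $\tau>1$ and large $n$,
$$n\{\beta_2(\tau\lambda_n)-\beta_2(\lambda_n)\}\ge cN(\tau^2-1),$$
with $c$ independent of $\tau$.

On the other hand, at sample size $n-1$ the risk at $\lambda_{n-1}$ does not exceed the risk at $\lambda_n$. With Lemma 1 and the same error bound, this gives
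$$(n-1)\{\beta_2(\lambda_{n-1})-\beta_2(\lambda_n)\}\le CN.$$
As $\beta_2$ increases, $\lambda_{n-1}\le\tau\lambda_n$ for some fixed $\tau$ and all large $n$. Since $\lambda_n\to0$, the intervals $[\lambda_n,\tau\lambda_n]$ cover all small $\lambda$, and so $\delta(\lambda)\to0$ as $\lambda\to0$.

Thus $\partial^2\beta_2/\partial\beta_2\to2$, and l'Hôpital's rule gives $\partial\log\beta_2\to2$. Integrating from $\lambda$ to $\tau\lambda$ shows that $f$ has bias order 2. □

## References

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press, Cambridge.

Courant, R. and Hilbert, D. (1953). *Methods of Mathematical Physics*, volume 1. Interscience, New York.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Relat. Fields*, 75:261–277.

Härdle, W., Hall, P., and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.*, 83:86–95.

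Kou, S. C. (2003). On the efficiency of selection criteria in spline regression. *Probab. Theory Relat. Fields*, 127:153–176.

Kou, S. C. (2004). From finite sample to asymptotics: a geometric bridge for selection criteria in spline regression. *Ann. Statist.*, 32:2444–2468.

Krivobokova, T. (2013). Smoothing parameter selection in two frameworks for penalized splines. *J. R. Stat. Soc. Ser. B*, 75:725–741. Statements and numbering are cited from the manuscript of 12 October 2012.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.*, 14:1101–1112.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 171:295–341.

Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.*, 11:141–156.

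Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.*, 9:511–530.

Serra, P. and Krivobokova, T. (2017). Adaptive empirical Bayesian smoothing splines. *Bayesian Anal.*, 12:219–238. arXiv:1411.6860.

Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.*, 13:970–983.

Speckman, P. and Sun, D. (2001). Asymptotic properties of smoothing parameter selection in spline smoothing. Technical report, University of Missouri. Cited as described in Krivobokova (2013).

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.*, 13:1378–1402.
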